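\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Representing Extremal Correlation Matrices by Linear Factor Models:\\ the Exact and the Approximate Number of Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heavy-tailed linear factor model $\mathbf X=A\mathbf Z+\mathbf E$ has extremal correlations $\chi(i,j)=\sum_a A_{ia}\wedge A_{ja}$. If every factor has a pure variable, the number of factors is a clique number and is at most the dimension $d$. We ask how many factors an arbitrary $d\times d$ extremal correlation matrix can require. For every $d\ge 99$ the answer is exactly $d(d+1)/2-1$. This exceeds the number of distinct correlations by $d-1$, and it is attained on an open set of matrices. The same construction shows that the least dimension of $\ell_1$ containing an isometric copy of every $n$-point $\ell_1$-metric is $\binom n2-1$ for $n\ge99$, which refutes the conjectured value $\binom{n-2}2$. If an entrywise error $\delta$ is allowed, with $d^{-1/8}\le\delta\le1/2$, the largest number of factors required has exact order $\delta^{-3}\ln d$.

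\medskip
\noindent\textbf{Keywords:} Extremes, Extremal correlation, Latent model, Max-linear model, Hypermetric inequality, Isometric embedding.
\end{abstract}

\section{Introduction}

This paper concerns the number $K$ of latent factors in the model
\begin{equation}\label{eq:lfm}
\mathbf X=A\mathbf Z+\mathbf E .
\end{equation}
The $K$ components of $\mathbf Z$ are non-negative, independent, identically distributed and regularly varying with index one, and the noise $\mathbf E\in\R^d$ has a lighter tail. The loading matrix $A$ belongs to the set $\A_{d,K}$ of non-negative $d\times K$ matrices whose rows sum to one. Maxima of $\mathbf X$ are attracted to a max-stable law whose spectral measure has at most $K$ atoms. The extremal correlation matrix of $\mathbf X$ is
\begin{equation}\label{eq:odot}
\X=A\odot A^\top,\qquad\text{that is,}\qquad \chi(i,j)=\sum_{a=1}^K A_{ia}\wedge A_{ja},
\end{equation}
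in the notation of \citet{boulin2024}.

A variable is called pure if its row of $A$ has a single non-zero entry. \citet{boulin2024} proves that, when each factor has a pure variable, $\X$ determines $A$ up to the order of its columns. In that case $K$ is the largest size of a set of variables with pairwise zero extremal correlation, so $K\le d$. The product $\odot$ reaches much further than this class. Let $\T_d$ be the set of extremal correlation matrices of all $d$-variate max-stable vectors, whatever their spectral measure. Every member of $\T_d$ has the form \eqref{eq:odot} for some finite $K$, as we recall in Section~\ref{sec:exact}. We therefore ask:
\begin{quote}
\emph{How many factors are needed to reproduce an arbitrary extremal correlation matrix, either exactly or up to an entrywise error $\delta$?}
\end{quote}
The entrywise error is the relevant one here, since it is the error controlled when $\X$ is estimated in high dimension.

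\paragraph{Outline of the literature.}
Estimation of $K$ and $A$ from $\X$ in the presence of pure variables is developed in \citet{boulin2024} and \citet{boulinbucher2026}. Discrete spectral measures are dense among all spectral measures \citep{fougeres2013}. \citet{cooley2019} show that finitely many factors reproduce the tail pairwise dependence matrix, which has the form $AA^\top$. The least such number is a completely positive rank. Its largest value is at least $d^2/2-O(d^{3/2})$ \citep{bomze2015} and, for $d\ge5$, at most $\binom{d+1}2-4$ \citep{shaked2015}.

The set $\T_d$ is described in \citet{schlather2002}, \citet{embrechts2016} and \citet{fiebig2017}. It is the slice of the correlation cone on which the diagonal equals one. \citet{janssen2023} develop its connection with $\ell_1$-metrics, and \citet{caprara2026} study the complexity of finding short decompositions in that cone. We know of no earlier study of the largest number of factors needed in \eqref{eq:odot}.

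The closest results concern the least integer $m_1(n)$ such that every $n$-point subset of $\ell_1$ embeds isometrically in $\ell_1^{m_1(n)}$. The work of \citet{witsenhausen1986}, \citet{fichet1988} and \citet{ball1990} gives
\begin{equation}\label{eq:known}
\binom{n-2}{2}\le m_1(n)\le\binom n2-1 .
\end{equation}
The lower bound was conjectured to be exact for all $n\ge5$; see \citet[Section~11.2]{dezalaurent1997}. For approximate embeddings, \citet{brinkman2005} show that logarithmic dimension cannot be achieved in $\ell_1$ with bounded multiplicative error. For $d$ unit vectors in Euclidean space and an additive error $\delta$ on inner products, the optimal dimension has order $\delta^{-2}\ln d$, provided that $\delta$ is not too small \citep{larsen2017,alon2017}.

\paragraph{Our contribution.}
In Section~\ref{sec:exact} we prove that the largest number of factors needed is exactly $\binom{d+1}2-1$ for all $d\ge99$ (Theorem~\ref{thm:exact}). The main step is the construction of a facet of the correlation cone whose generating sets are pairwise incomparable. On such a facet each factor is constant on its support, so it carries one continuous parameter instead of $d$. The construction also closes the gap in \eqref{eq:known}: for $n\ge99$ the upper bound is exact (Theorem~\ref{thm:l1}).

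In Section~\ref{sec:approx} we show that at accuracy $\delta$ the answer has order $\delta^{-3}\ln d$ (Theorem~\ref{thm:approx}). The upper bound comes from a standard sampling argument. The matching lower bound is the new part, and it shows that the product $\odot$ costs one more power of $\delta$ than the ordinary matrix product. Proofs are given in the appendices.

\paragraph{Notations.}
We write $[d]=\{1,\dots,d\}$, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The indicator vector of a set $S$ is $\one_S$. We put $J_S=\one_S\one_S^\top$ and, for a vector $b$, $b(S)=\sum_{i\in S}b_i$. For a finite set $V$, the correlation cone $\mathrm{COR}(V)$ is the convex cone generated by the matrices $J_S$ with $\emptyset\ne S\subseteq V$. A function on $\{0,1\}^V$ vanishes on a family of sets if it vanishes at their indicator vectors. A chain is a family of sets totally ordered by inclusion. An antichain is a family in which no member contains another.

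\section{Exact representation}\label{sec:exact}

\subsection{The factor number}

A max-stable vector with unit Fr\'echet margins has spectral functions $f_1,\dots,f_d\ge0$, each of integral one on some measure space, and $\chi(i,j)=\int f_i\wedge f_j\,d\nu$. Let $w_S$ be the measure, under $\nu$ times Lebesgue measure, of the pairs $(\omega,u)$ with $u>0$ and $\{i:f_i(\omega)>u\}=S$. Then
\begin{equation}\label{eq:decomp}
\X=\sum_{\emptyset\ne S\subseteq[d]}w_SJ_S,\qquad w_S\ge0 .
\end{equation}
Conversely, a matrix of the form \eqref{eq:decomp} with unit diagonal equals $A\odot A^\top$, where $A$ has the columns $w_S\one_S$. This gives the known description of $\T_d$ as the set of matrices in $\mathrm{COR}([d])$ with unit diagonal. We call \eqref{eq:decomp} a decomposition of $\X$, and $\{S:w_S>0\}$ its support.

\begin{definition}
The \emph{factor number} $\kappa(\X)$ of $\X\in\T_d$ is the least $K$ such that $\X=A\odot A^\top$ for some $A\in\A_{d,K}$.
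\end{definition}

Rows with zero extremal correlation have disjoint supports. Hence $\kappa(A\odot A^\top)=K$ whenever each of the $K$ factors has a pure variable, and $\kappa$ extends the quantity estimated by \citet{boulin2024}. The next lemma is the counterpart of the description of $\ell_1$-dimension by nested cuts \citep[Chapter~11]{dezalaurent1997}.

\begin{lemma}\label{lem:chains}
For $\X\in\T_d$, we have $\kappa(\X)\le K$ if and only if $\X$ has a decomposition whose support is covered by $K$ chains.
\end{lemma}

Our first main result is the following.

\begin{theorem}\label{thm:exact}
Let $D=d(d+1)/2$.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item For $d\ge2$, every $\X\in\T_d$ satisfies $\kappa(\X)\le D-1$.
\item For $d\ge99$, there is $\X\in\T_d$ with $\kappa(\X)=D-1$.
\item For $d\ge99$, the set $\{\X\in\T_d:\kappa(\X)=D-1\}$ has non-empty interior in the space of symmetric matrices with unit diagonal.
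\end{enumerate}
\end{theorem}

\begin{remark}
A matrix in $\A_{d,K}$ has $d(K-1)$ free entries and $\X$ has $\binom d2$. Counting parameters therefore suggests that about $d/2$ factors should be enough. The true worst case is $\binom d2+d-1$. The matrices in the interior in part (c) have no zero entry, so the clique criterion for pure variable models would assign them a single factor.
\end{remark}

\begin{remark}\label{rem:small}
Some restriction on $d$ is necessary in (b). The subsets of $[d]$ can be covered by $\binom d{\lfloor d/2\rfloor}$ chains, and this is less than $D-1$ for $d=3,4,5$.
\end{remark}

\subsection{A facet generated by an antichain}

For an integer vector $b$ and any set $S$ we have $b(S)(b(S)-1)\ge0$. These are the hypermetric inequalities \citep[Chapter~28]{dezalaurent1997}. Each of them defines a face of the correlation cone, generated by the $J_S$ with $b(S)\in\{0,1\}$. We need a vector $b$ for which these sets span a facet, although none of them contains another.

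Let $V$ be a set with $|V|\ge98$. Partition it into blocks $B_1,\dots,B_6$ with
\[
|B_1|,\dots,|B_5|\ge13,\qquad |B_6|=33,
\]
and put $b_i=\beta_c$ for $i\in B_c$, where
\begin{equation}\label{eq:beta}
\beta=(3091,\ 3088,\ 4627,\ 3835,\ 4948,\ -3093).
\end{equation}
For $\lambda\in\Z$ let $\Rt_\lambda=\{\emptyset\ne S\subseteq V:b(S)=\lambda\}$. For $x\in\{0,1\}^V$ let $\ell(x)=\sum_{i\in V}b_ix_i$.

\begin{proposition}\label{prop:facet}
The following statements hold.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item Any two members of $\Rt_{-1}\cup\Rt_0\cup\Rt_1\cup\Rt_2$ intersect. The families $\Rt_0\cup\Rt_1$ and $\Rt_1\cup\Rt_2$ are antichains.
\item The family $\Rt_2$ is not empty. Every affine function on $\{0,1\}^V$ that vanishes on $\Rt_1$ is a scalar multiple of $\ell-1$.
\item Every polynomial function of degree at most two on $\{0,1\}^V$ that vanishes on $\Rt_0\cup\Rt_1$ is a scalar multiple of $\ell(\ell-1)$.
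\end{enumerate}
\end{proposition}

The numbers in \eqref{eq:beta} come from arithmetic in base $5/2$. We have $3093=5^5-2^5$, and $5\beta_c\equiv2\beta_{c+1}$ modulo $3093$ for $c=1,\dots,5$, where the first five indices are read cyclically. A sum of the positive weights can come very close to a multiple of $3093$ only through a carry that travels around this cycle. This forces every set in (a) to contain more than half of $B_6$. Further carries can then be added almost freely, and they supply the sets needed for (b) and (c). The proof can be checked by hand.

\subsection{The isometric dimension of $\ell_1$-metrics}

Proposition~\ref{prop:facet} gives sets that are neither nested nor disjoint. This is what the metric problem requires.

\begin{theorem}\label{thm:l1}
For every $n\ge99$,
\[
m_1(n)=\binom n2-1 .
\]
\end{theorem}

The upper bound is the known one in \eqref{eq:known}. The lower bound exceeds the conjectured value by $2n-4$.

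\section{Approximate representation}\label{sec:approx}

An estimate of $\X$ is accurate only up to some entrywise error. This leads to a second notion.

\begin{definition}
For $\delta>0$, let $\kappa_\delta(d)$ be the least $K$ such that, for every $\X\in\T_d$, some $A\in\A_{d,K}$ satisfies $\|A\odot A^\top-\X\|_\infty\le\delta$.
\end{definition}

\begin{theorem}\label{thm:approx}
There is an absolute constant $c>0$ such that the following holds for all $d\ge2$.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item If $0<\delta\le1$, then $\kappa_\delta(d)\le300\,\delta^{-3}\ln d$.
\item If $d^{-1/8}\le\delta\le1/2$, then $\kappa_\delta(d)\ge c\,\delta^{-3}\ln d$.
\end{enumerate}
\end{theorem}

The lower bound uses a block diagonal matrix with about $1/\delta$ blocks. A counting argument in the style of \citet{larsen2017} and \citet{alon2017} shows that one block needs of order $\delta^{-2}\ln d$ factors. In Euclidean space the blocks could share their coordinates, because inner products allow cancellation. We show that under $\odot$ they cannot, which accounts for the third power of $\delta$.

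\begin{corollary}\label{cor:rate}
There are absolute constants $c_1,c_2>0$ such that, whenever $d\ge2$ and $\ln d\le K\le c_1d^{3/8}$,
\[
c_2\Big(\frac{\ln d}{K}\Big)^{1/3}\le\ \sup_{\X\in\T_d}\ \min_{A\in\A_{d,K}}\|A\odot A^\top-\X\|_\infty\ \le7\Big(\frac{\ln d}{K}\Big)^{1/3}.
\]
\end{corollary}

\begin{remark}
Let $R_{ti}$ be the rank of observation $t$ among $n$ observations of variable $i$, with ties broken. The empirical extremal correlation matrix based on $k$ exceedances, used by \citet{boulinbucher2026}, equals $A\odot A^\top$ for the matrix $A\in\A_{d,n}$ with $A_{it}=k^{-1}\one\{R_{ti}>n-k\}$. It is thus an $n$-factor model. Hence, for $\ln d\le n\le c_1d^{3/8}$, some $\X\in\T_d$ is missed by this estimator by a constant multiple of $(\ln d/n)^{1/3}$, for every sample and every $k$. This is also the rate that results from balancing a bias of order $k/n$ against a random error of order $\sqrt{\ln d/k}$.
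\end{remark}

\begin{remark}
Part (a) of Theorem~\ref{thm:approx} also applies to models with pure variables, including the identity matrix, which has $K=d$. A matrix known only up to $\delta$ can therefore never show, by itself, that more than $300\,\delta^{-3}\ln d$ factors are present. Recovery of a larger $K$ from such a matrix must rest on a structural assumption, such as the existence of pure variables.
\end{remark}

\section{Discussion}

Pure variables restrict the number of factors to $d$. Without them, exact reproduction of the extremal correlations can require $d(d+1)/2-1$ factors, while reproduction at any fixed accuracy requires only $O(\ln d)$. These statements concern the matrix $\X$ alone. A model that reproduces $\X$ need not reproduce the probabilities of events involving three or more variables.

Two ranges remain open. We have not determined the largest factor number for $d<99$, and the threshold $99$ has not been optimised; by Remark~\ref{rem:small} it cannot be lowered below $6$. We have also not determined the order of $\kappa_\delta(d)$ throughout $\delta<d^{-1/8}$. The order $\delta^{-3}\ln d$ must break down somewhere in that range, since $\kappa_\delta(d)<d(d+1)/2$ for every $\delta$.

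\appendix

\section{Proofs of Section~\ref{sec:exact}}

\begin{proof}[Proof of Lemma~\ref{lem:chains}]
Let $\X=A\odot A^\top$ with $A\in\A_{d,K}$, and put $S_a(u)=\{i:A_{ia}>u\}$. Then $\X=\sum_a\int_0^\infty J_{S_a(u)}\,du$, and for each $a$ the sets $S_a(u)$ form a chain.

Conversely, partition the support of a decomposition into chains $\mathcal C_1,\dots,\mathcal C_K$, some of which may be empty. Let the $a$th column of $A$ be $\sum_{S\in\mathcal C_a}w_S\one_S$. The members of $\mathcal C_a$ that contain a given index form a final segment of the chain, so $A_{ia}\wedge A_{ja}=\sum_{S\in\mathcal C_a}w_SJ_S(i,j)$. Hence $A\odot A^\top=\X$. The rows of $A$ sum to one because $\X$ has unit diagonal.
\end{proof}

Both exact upper bounds follow from the classical Carath\'eodory argument, which we include for completeness.

\begin{lemma}\label{lem:cara}
Let $|V|\ge2$. Every $Y\in\mathrm{COR}(V)$ has a decomposition whose support is covered by $\binom{|V|+1}2-1$ chains.
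\end{lemma}

\begin{proof}
Let $t\ge0$ be maximal with $Y-tJ_V\in\mathrm{COR}(V)$. The cone is polyhedral and has full dimension $\binom{|V|+1}2$, so $Y-tJ_V$ lies in a proper face. By Carath\'eodory's theorem it is a non-negative combination of at most $\binom{|V|+1}2-1$ matrices $J_S$. Put each of these sets in a chain of its own, and add $V$ to one of the chains. If there are no such sets, the single chain $\{V\}$ suffices.
\end{proof}

The \emph{pattern} of a set $S\subseteq V$ is the vector $m=(|S\cap B_c|)_{1\le c\le6}$, so that $b(S)=\beta\cdot m$. Every integer vector with $0\le m_c\le|B_c|$ for all $c$ is a pattern. We work in the following basis:
\[
\begin{array}{rcrrrrrr}
u_0&=&(\ \ 2,&-1,&0,&0,&0,&1),\\
u_1&=&(\ \ 5,&-2,&0,&0,&0,&3),\\
u_2&=&(\ \ 0,&5,&-2,&0,&0,&2),\\
u_3&=&(\ \ 0,&0,&5,&-2,&0,&5),\\
u_4&=&(\ \ 0,&0,&0,&5,&-2,&3),\\
u_5&=&(-2,&0,&0,&0,&5,&6).
\end{array}
\]
Direct computation gives $\beta\cdot u_0=1$ and $\beta\cdot u_c=0$ for $c=1,\dots,5$.

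\begin{lemma}\label{lem:carry}
The vectors $u_0,\dots,u_5$ form a basis of $\Z^6$. If $m\in\Z^6$ is non-negative and non-zero, and $\beta\cdot m\in\{-1,0,1,2\}$, then $m_6\ge17$.
\end{lemma}

\begin{proof}
The first five coordinates of $u_1,\dots,u_5$ form a matrix of determinant $5^5-2^5=3093$. These five vectors therefore span $\beta^\perp$, and the linear form $m\mapsto\det(m,u_1,\dots,u_5)$ is a multiple of $\beta\cdot m$. Its coefficient on $m_6$ is $\pm3093$, so it equals $\pm\beta\cdot m$. At $m=u_0$ it takes the value $\pm1$, which proves the first claim.

Now write $m=\lambda u_0+\sum_{c=1}^5t_cu_c$ with integer coefficients. Then $\lambda=\beta\cdot m$ and
\begin{gather*}
m_1=5t_1-2t_5+2\lambda,\qquad m_2=5t_2-2t_1-\lambda,\qquad m_c=5t_c-2t_{c-1}\quad(c=3,4,5),\\
m_6=3t_1+2t_2+5t_3+3t_4+6t_5+\lambda .
\end{gather*}
Substitution gives the identity
\begin{equation}\label{eq:t2}
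3093\,t_2=250m_1+625m_2+16m_3+40m_4+100m_5+125\lambda .
\end{equation}
The numbers $m_1,\dots,m_5$ are not all zero, since otherwise $\lambda=-3093m_6\le-3093$. If $\lambda\ge0$, the right side of \eqref{eq:t2} is thus positive. If $\lambda=-1$, it is at least $-125$, so $t_2\ge0$. It is also non-zero, because it is positive when $m_1+m_2\ge1$ and odd when $m_1=m_2=0$. In all cases $t_2\ge1$.

The inequalities $m_3,m_4,m_5\ge0$ now give $t_3\ge1$, $t_4\ge1$ and $t_5\ge1$ in turn. Finally, $m_1\ge0$ gives $5t_1\ge2-2\lambda$. Hence $t_1\ge1$ if $\lambda\in\{-1,0\}$, and $t_1\ge0$ if $\lambda\in\{1,2\}$. In both cases $3t_1+\lambda\ge1$, so $m_6\ge1+2+5+3+6=17$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:facet}]
\textbf{Proof of (a).} By Lemma~\ref{lem:carry}, each of the sets in question contains at least $17$ of the $33$ elements of $B_6$. Hence any two of them intersect. Suppose that $S\subsetneq S'$ both belong to $\Rt_0\cup\Rt_1$, or both to $\Rt_1\cup\Rt_2$. Then $S'\setminus S$ belongs to $\Rt_{-1}\cup\Rt_0\cup\Rt_1$ and is disjoint from $S$, a contradiction.

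\medskip\noindent
\textbf{A list of patterns.} Put $m^0=u_1+\dots+u_5=(3,3,3,3,3,19)$ and $m^1=m^0+u_0=(5,2,3,3,3,20)$. We use affine coordinates $(\lambda,\tau)\in\R\times\R^5$ on $\R^6$, defined by
\[
m=m^0+\lambda u_0+\sum_{c=1}^5\tau_cu_c .
\]
Again $\lambda=\beta\cdot m$. Let $e_1,\dots,e_5$ be the standard basis of $\R^5$. The following points are patterns.
\begin{enumerate}[label=(P\arabic*)]
\item $\lambda=0$ and $\tau\in\{0,e_1,\dots,e_5\}$. Here $1\le m_c\le8$ for $c\le5$, and $19\le m_6\le25$.
\item $\lambda=1$ and $\tau\in\{0,1\}^5$ with at most two ones. Here $0\le m_c\le10$ for $c\le5$, and $20\le m_6\le31$.
\item $\lambda=1$ and $\tau$ as in the following table.
\[
\begin{array}{c|l}
\tau&\qquad m\\\hline
-e_1&(0,4,3,3,3,17)\\
2e_2+e_3&(5,12,4,1,3,29)\\
2e_3+e_4&(5,2,13,4,1,33)\\
2e_4+e_5&(3,2,3,13,4,32)\\
2e_5&(1,2,3,3,13,32)
\end{array}
\]
\end{enumerate}

\noindent
\textbf{Proof of (b).} The pattern $m^0+2u_0-u_1=(2,3,3,3,3,18)$ shows that $\Rt_2\ne\emptyset$.

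Let $L$ be affine and vanish on $\Rt_1$. Given two indices of the same block, some set of pattern $m^1$ contains the first and not the second. Exchanging them preserves the pattern, so they have the same coefficient in $L$. Thus $L$ is an affine function of the pattern, and hence of $(\lambda,\tau)$. By (P2) it vanishes at $(1,0)$ and at each $(1,e_c)$. It is therefore a multiple of $\lambda-1$.

\medskip\noindent
\textbf{Proof of (c).} Let $Q$ have degree at most two and vanish on $\Rt_0\cup\Rt_1$. Write it in its unique multilinear form. We first show that $Q$ is symmetric within blocks, by the exchange argument usual in facet proofs.

Fix distinct $i,i'$ in one block, and write
\[
Q=Q_0+x_iL_i+x_{i'}L_{i'}+\alpha x_ix_{i'},
\]
where $Q_0,L_i,L_{i'}$ do not involve $x_i$ or $x_{i'}$, and $L_i,L_{i'}$ are affine. Let $T\subseteq V\setminus\{i,i'\}$ be such that $T\cup\{i\}\in\Rt_0\cup\Rt_1$. Then $T\cup\{i'\}$ belongs to the same family, so $L=L_i-L_{i'}$ vanishes at $T$.

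The pattern $m^0$ satisfies $2\le m^0_c\le|B_c|-2$ for all $c$. Given two indices of $V\setminus\{i,i'\}$ in the same block, we can therefore choose $T$ containing the first and not the second, with $T\cup\{i\}$ of pattern $m^0$. As in (b), the two indices have the same coefficient in $L$. Hence $L$ is an affine function of the pattern of $T\cup\{i\}$.

The six patterns in (P1), together with $m^1$, are affinely independent in $\R^6$. All seven satisfy $1\le m_c\le|B_c|-1$ for every $c$, so each is the pattern of a set that contains $i$ and not $i'$. It follows that $L=0$, and $Q$ is invariant under the exchange of $i$ and $i'$.

The coefficients of $Q$ thus depend only on the blocks of their indices. Consequently $Q$ agrees on $\{0,1\}^V$ with a polynomial of degree at most two in the pattern, which we write as $P(\lambda,\tau)$. Let $\alpha_c$ be the coefficient of $\tau_c^2$ in $P$. The polynomial
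\[
P(1,\tau)-\sum_{c=1}^5\alpha_c\tau_c(\tau_c-1)
\]
is multilinear of degree at most two, and it vanishes at the points in (P2). It is therefore zero. The $c$th point in (P3) has exactly one coordinate outside $\{0,1\}$, namely $\tau_c$, so $\alpha_c=0$ for every $c$.

We conclude that $P(1,\cdot)=0$, that is, $P=(\lambda-1)P_1$ with $P_1$ affine. By (P1), $P_1$ vanishes at $(0,0)$ and at each $(0,e_c)$, so it is a multiple of $\lambda$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Proof of (a).} Combine Lemmas~\ref{lem:chains} and~\ref{lem:cara}.

\medskip\noindent
\textbf{Proof of (b).} Apply Proposition~\ref{prop:facet} with $V=[d-1]$, and put $b_d=2-b(V)$, so that $b([d])=2$. Define a linear form on symmetric $d\times d$ matrices by
\[
\varphi(Y)=b^\top Yb-\sum_{i=1}^d b_iY_{ii}.
\]
Then $\varphi(J_T)=b(T)(b(T)-1)\ge0$ for every $T$. The non-empty sets $T$ with $\varphi(J_T)=0$ form the family
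\[
\Rt=\Rt_0\cup\Rt_1\cup\{[d]\setminus S:S\in\Rt_1\cup\Rt_2\}.
\]

\emph{Step 1: $\Rt$ is an antichain.} By Proposition~\ref{prop:facet}(a), the members avoiding $d$ form an antichain, and so do the members containing $d$. A member of the second kind is not contained in one of the first. An inclusion $S'\subseteq[d]\setminus S$ with $S'\in\Rt_0\cup\Rt_1$ and $S\in\Rt_1\cup\Rt_2$ is impossible, because $S'$ and $S$ intersect.

\emph{Step 2: the matrices $J_T$, $T\in\Rt$, span $\ker\varphi$.} Let $\psi$ be a linear form that vanishes on them. Apply Proposition~\ref{prop:facet}(c) to $x\mapsto\psi(xx^\top)$ on the face $x_d=0$ of $\{0,1\}^d$. After subtracting a multiple of $\varphi$ from $\psi$, we may assume that this function vanishes on that face. Then $\psi(xx^\top)=x_dL(x_V)$ on $\{0,1\}^d$, with $L$ affine.

The affine function $x\mapsto L(\one_V-x)$ vanishes on $\Rt_1\cup\Rt_2$. By Proposition~\ref{prop:facet}(b) it is a multiple of $\ell-1$ that vanishes at a point where $\ell=2$, so it is zero. Thus $\psi$ vanishes on every $J_T$, and $\psi=0$. This proves the claim.

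\emph{Step 3: a relatively interior point with unit diagonal.} Let $\Rt'=\{T\subseteq[d]:b(T)=1\}$. This subfamily of $\Rt$ is closed under complements, so
\[
\sum_{T\in\Rt'}\one_T=\tfrac12|\Rt'|\,\one_{[d]} .
\]
Its indicator vectors span $\R^d$. Indeed, a linear form vanishing on them restricts on $\R^V$ to a multiple of $\ell-1$ with no constant term, which is zero. Its coefficient on $x_d$ is then zero as well, since some member of $\Rt'$ contains $d$.

We may therefore write $\sum_{T\in\Rt}\one_T=\sum_{T\in\Rt'}c_T\one_T$ with real $c_T$. Take $C>\max_T|c_T|$, and put $w_T=1+C-c_T$ for $T\in\Rt'$ and $w_T=1$ for $T\in\Rt\setminus\Rt'$. All these weights are positive, and $\sum_{T\in\Rt}w_T\one_T=\frac12C|\Rt'|\one_{[d]}$. After rescaling the weights,
\[
\X^0=\sum_{T\in\Rt}w_TJ_T
\]
has unit diagonal. It is positive definite, because the vectors $\one_T$ span $\R^d$. By Step~2 and the positivity of the weights, a neighbourhood of $\X^0$ in $\ker\varphi$ lies in the cone generated by the $J_T$, $T\in\Rt$. Hence $\T_d$ contains a neighbourhood $U$ of $\X^0$ in the affine space
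\[
H=\{Y\in\ker\varphi:Y_{ii}=1\text{ for all }i\}.
\]

\emph{Step 4: some matrix in $U$ needs $D-1$ factors.} Suppose that $\kappa(\X)\le D-2$ for all $\X\in U$. Since $\varphi(\X)=0$, every decomposition of such an $\X$ is supported in $\Rt$. By Step~1 a chain contains at most one member of $\Rt$. Lemma~\ref{lem:chains} thus shows that $U$ is covered by the finitely many subspaces
\[
W_{\mathcal S}=\operatorname{span}\{J_T:T\in\mathcal S\},\qquad \mathcal S\subseteq\Rt,\quad|\mathcal S|\le D-2 .
\]
Finitely many proper affine subspaces of $H$ cannot cover $U$, so one such $W_{\mathcal S}$ contains $H$. It then contains the linear span of $H$, which consists of all matrices in $\ker\varphi$ with constant diagonal.

It follows that every linear form vanishing on $W_{\mathcal S}$ is a combination of $\varphi$ and of the forms $Y_{ii}-Y_{jj}$. The forms vanishing on $W_{\mathcal S}$ make up a space of dimension at least two, and $\varphi$ is one of them. Hence there is a non-zero $\alpha\in\R^d$ such that $\sum_i\alpha_iY_{ii}=0$ on $W_{\mathcal S}$.

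Taking $Y=J_T$ gives $\alpha(T)=0$ for all $T\in\mathcal S$. Therefore $J_T\alpha=0$ for all $T\in\mathcal S$, and so $Y\alpha=0$ for all $Y\in W_{\mathcal S}$. In particular $\X^0\alpha=0$, which contradicts positive definiteness. Together with (a), this proves (b).

\medskip\noindent
\textbf{Proof of (c).} The set $\{\X\in\T_d:\kappa(\X)\le D-2\}$ is a continuous image of $\A_{d,D-2}$, so it is compact. Its complement in $\T_d$ is relatively open, and it is non-empty by (b). The convex set $\T_d$ has non-empty interior, because it contains every symmetric matrix with unit diagonal and off-diagonal entries in $[0,1/d]$; use pairs and singletons in \eqref{eq:decomp}. Thus $\T_d$ is the closure of its interior, and every non-empty relatively open subset of $\T_d$ meets that interior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
Let the $n$ points be $V\cup\{o\}$, with $|V|=n-1\ge98$. For $\emptyset\ne S\subseteq V$, let $\rho_S(i,j)=|\one_S(i)-\one_S(j)|$, where $\one_S(o)=0$. To a symmetric function $\rho$ on pairs of points, with zero diagonal, associate the matrix
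\[
Y_\rho(i,j)=\tfrac12\{\rho(i,o)+\rho(j,o)-\rho(i,j)\},\qquad i,j\in V .
\]
This is a linear bijection onto the symmetric $V\times V$ matrices, a space of dimension $\binom n2$. It sends $\rho_S$ to $J_S$.

For a real function $g$ on $V\cup\{o\}$ with $g(o)=0$, we have
\begin{equation}\label{eq:line}
|g(i)-g(j)|=\int_0^\infty\big\{\rho_{\{g>u\}}(i,j)+\rho_{\{g<-u\}}(i,j)\big\}\,du ,
\end{equation}
with $\rho_\emptyset=0$. Hence $Y_\rho\in\mathrm{COR}(V)$ for every $\ell_1$-metric $\rho$. Conversely, a non-negative combination $\sum w_S\rho_S$ over a chain is realised by the single coordinate $\sum w_S\one_S$. Lemma~\ref{lem:cara} therefore gives $m_1(n)\le\binom n2-1$.

For the lower bound, let $\varphi_V(Y)=b^\top Yb-\sum_{i\in V}b_iY_{ii}$. By Proposition~\ref{prop:facet}(c), the matrices $J_S$ with $S\in\Rt_0\cup\Rt_1$ span $\ker\varphi_V$, which has dimension $\binom n2-1$. Their combinations with strictly positive weights form a non-empty open subset of $\ker\varphi_V$. Choose $Y$ in this subset and outside the finitely many subspaces spanned by at most $\binom n2-2$ of these matrices.

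Let $\rho$ be given by $Y_\rho=Y$. It is a positive combination of the $\rho_S$, so it embeds in $\ell_1$. It separates points, because the indicator vectors of $\Rt_1$ span $\R^V$ by Proposition~\ref{prop:facet}(b).

Consider an isometric embedding of $\rho$ in $\ell_1^m$ with $o$ at the origin, and apply \eqref{eq:line} to each coordinate. This yields a decomposition of $Y$. As $\varphi_V(Y)=0$, its support lies in $\Rt_0\cup\Rt_1$. Two sets arising from the same coordinate are nested or disjoint, so by Proposition~\ref{prop:facet}(a) each coordinate contributes at most one set. By the choice of $Y$, we get $m\ge\binom n2-1$.
\end{proof}

\section{Proofs of Section~\ref{sec:approx}}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
\textbf{Proof of (a).} Let $\X$ have the decomposition \eqref{eq:decomp}, and put $\eta=\delta/3$. Select each set $S$ independently with probability $1-e^{-\eta w_S}$, and let $T$ be the union of the selected sets. Thus $T$ is the set of exceedances over $1/\eta$ of the max-linear vector with columns $w_S\one_S$. We have $\mathbb P\{i\in T\}=\pi$, where $\pi=1-e^{-\eta}$. With $z=1-\chi(i,j)$,
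\[
\mathbb P\{i\in T,\ j\notin T\}=e^{-\eta}(1-e^{-\eta z}).
\]
Since $z\pi\le1-e^{-\eta z}\le\eta z$ and $\eta e^{-\eta}\le\pi$, this probability lies between $(z-\eta)\pi$ and $z\pi$. Hence
\begin{equation}\label{eq:bias}
\chi(i,j)\le\pi^{-1}\mathbb P\{i,j\in T\}\le\chi(i,j)+\eta .
\end{equation}

Let $K=\lceil292\,\delta^{-3}\ln d\rceil$, which is at most $300\,\delta^{-3}\ln d$. Put $\mu=K\pi$. As $\pi\ge5\eta/6$, we have $\mu\ge9\eta^{-2}\ln d$. Take independent copies $T_1,\dots,T_K$ of $T$, and let $N_{ij}$ count the copies that contain both $i$ and $j$. Each $N_{ij}$ is binomial with mean at most $\mu$. By Bernstein's inequality,
\[
\mathbb P\{|N_{ij}-\mathbb EN_{ij}|>\eta\mu\}\le2e^{-\eta^2\mu/3}\le2d^{-3}.
\]
There are $d(d+1)/2$ pairs $i\le j$, and $d(d+1)<d^3$. So there is an outcome with $|N_{ij}-\mathbb EN_{ij}|\le\eta\mu$ for all $i,j$.

For this outcome put $A_{ia}=\one\{i\in T_a\}/N_{ii}$. Then $A\in\A_{d,K}$, and the $(i,j)$ entry of $A\odot A^\top$ is $N_{ij}/N$, where $N=N_{ii}\vee N_{jj}$. Moreover
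\[
\Big|\frac{N_{ij}}{N}-\frac{N_{ij}}{\mu}\Big|=\frac{N_{ij}}N\,\Big|1-\frac N\mu\Big|\le\eta .
\]
Together with the deviation bound and \eqref{eq:bias}, this gives an error of at most $3\eta=\delta$.

\medskip\noindent
\textbf{Proof of (b).} Put $K=\kappa_\delta(d)$. Let $C_0$ be the constant of Lemma~\ref{lem:sudakov}. Fix an absolute constant $\varepsilon\in(0,1/6)$ with $5C_0\varepsilon\le1/9600$. Then fix an absolute constant $\delta_0\in(0,\min\{\varepsilon,1/40\}]$ such that $600\,\delta\ln(3/\delta)\le1/9600$ for all $\delta\le\delta_0$.

Suppose first that $\delta_0<\delta\le1/2$. If $A\odot A^\top$ is within $\delta$ of the identity matrix, the rows of $A$ are at mutual $\ell_1$-distance at least $2(1-\delta)\ge1$. Lemma~\ref{lem:net} gives $d\le3^K$, so $K\ge(\delta_0^3/\ln3)\,\delta^{-3}\ln d$.

From now on $d^{-1/8}\le\delta\le\delta_0$. Put
\[
p=\lceil d^{1/2}\rceil,\qquad q=\lceil d^{3/4}\rceil,\qquad G=\lfloor\varepsilon/\delta\rfloor,\qquad k=\lfloor K/G\rfloor,
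\]
and let $r$ be the largest odd integer not exceeding $(20\delta)^{-2}$. Then
\begin{equation}\label{eq:params}
G\ge\frac{\varepsilon}{2\delta},\qquad\frac1{800\,\delta^2}\le r\le d^{1/4},\qquad G(p+q+1)\le d,\qquad 2p\le d .
\end{equation}

\emph{Step 1: a family of matrices.} Let $\mathbf I=(I_1,\dots,I_q)$ be a list of $r$-element subsets of $[p]$. Let $\xi$ be uniform on $\{-1,1\}^p$, and consider the $p+q+1$ events
\[
E_0=\{\xi_1=-1\},\qquad E_i=\{\xi_i=1\}\quad(i\in[p]),\qquad F_v=\Big\{\sum_{i\in I_v}\xi_i>0\Big\}\quad(v\in[q]).
\]
Each has probability $1/2$. Give each event $E$ the row of loadings $2^{1-p}\one_E$, with one factor for each point of $\{-1,1\}^p$. The resulting extremal correlations are $\chi(E,E')=2\mathbb P(E\cap E')$. In particular,
\begin{equation}\label{eq:block}
\chi(E_0,E_1)=0,\qquad\chi(F_v,E_0)+\chi(F_v,E_1)=1,\qquad\big(\chi(F_v,E_i)\big)_{i\in[p]}=\tfrac12\one_{[p]}+\gamma\one_{I_v},
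\end{equation}
where
\[
\gamma=2^{-r}\binom{r-1}{(r-1)/2}\ge\frac1{3\sqrt r}>6\delta .
\]
Let $\X_{\mathbf I}\in\T_d$ be block diagonal, with $G$ copies of this matrix followed by an identity block. Choose $A\in\A_{d,K}$ with $\|A\odot A^\top-\X_{\mathbf I}\|_\infty\le\delta$.

\emph{Step 2: one copy is concentrated on at most $k$ factors.} For $g\in[G]$, let $M_g\in\R^K$ be the entrywise maximum of the rows $E_0$ and $E_1$ of the $g$th copy. Let $x$ be a row $F_v$ of that copy. For non-negative numbers,
\[
s\wedge(t\vee t')\ge s\wedge t+s\wedge t'-t\wedge t' .
\]
The first two identities in \eqref{eq:block} therefore give $\sum_ax_a\wedge M_{ga}\ge1-3\delta$, that is,
\begin{equation}\label{eq:envelope}
\sum_{a=1}^K(x_a-M_{ga})_+\le3\delta .
\end{equation}
For $g\ne g'$, the four pairs of rows involved have zero correlation in $\X_{\mathbf I}$, so
\begin{equation}\label{eq:cross}
\sum_{a=1}^KM_{ga}\wedge M_{g'a}\le4\delta .
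\end{equation}

Assign each column $a$ to one copy $g$ that maximises $M_{ga}$. Some copy $g$ receives at most $k$ columns. After permuting the columns, we may assume that these are among the first $k$. For $a>k$ there is then $g'\ne g$ with $M_{ga}=M_{ga}\wedge M_{g'a}$. By \eqref{eq:envelope} and \eqref{eq:cross}, every row $F_v$ of the copy $g$ has mass at most $3\delta+4\delta(G-1)\le4\varepsilon$ on the columns $a>k$. These rows thus belong to
\[
\mathcal C=\Big\{x\in[0,\infty)^K:\sum_{a=1}^Kx_a=1,\ \sum_{a>k}x_a\le4\varepsilon\Big\}.
\]

\emph{Step 3: rows in $\mathcal C$ encode few sets.} By Lemma~\ref{lem:net}, the unit simplex of $\R^K$ contains a $\delta$-net $\mathcal N$ for the $\ell_1$-norm with $|\mathcal N|\le(3/\delta)^K$. For $\mathbf y=(y_1,\dots,y_p)\in\mathcal N^p$ and $x\in[0,\infty)^K$, put
\[
\Pi_{\mathbf y}(x)=\Big(\sum_{a=1}^Kx_a\wedge y_{ia}\Big)_{i\in[p]} .
\]
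Call an $r$-element set $I\subseteq[p]$ \emph{compatible} with $\mathbf y$ if some $x\in\mathcal C$ satisfies
\[
\big\|\Pi_{\mathbf y}(x)-\tfrac12\one_{[p]}-\gamma\one_I\big\|_\infty\le2\delta .
\]
We claim that, for each $\mathbf y$, the number of compatible sets is at most
\begin{equation}\label{eq:count}
\Gamma=(3/\varepsilon)^k\exp\big(5C_0\varepsilon\,\delta^{-2}\ln d\big).
\end{equation}

For $x\in[0,\infty)^K$, let $h(x)\in L^2([K]\times(0,\infty))$ be the indicator of $\{(a,u):u<x_a\}$. Then
\[
\langle h(x),h(z)\rangle=\sum_ax_a\wedge z_a,\qquad\|h(x)-h(z)\|^2=\|x-z\|_1 .
\]
In particular each $h(y_i)$ is a unit vector. Apply Lemma~\ref{lem:net} to the first $k$ coordinates of the points of $\mathcal C$, and pad with zeros. This gives at most $(3/\varepsilon)^k$ non-negative vectors $z$ such that each $x\in\mathcal C$ satisfies $\|x-z\|_1\le5\varepsilon$ for one of them. For such a pair,
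\[
\Pi_{\mathbf y}(x)-\Pi_{\mathbf y}(z)=\big(\langle h(x)-h(z),h(y_i)\rangle\big)_{i\in[p]},\qquad\|h(x)-h(z)\|^2\le5\varepsilon .
\]
By Lemma~\ref{lem:sudakov} and $2p\le d$, the set $\Pi_{\mathbf y}(\mathcal C)$ is covered by at most $\Gamma$ balls of radius $\delta$ for $\|\cdot\|_\infty$. The points of $\Pi_{\mathbf y}(\mathcal C)$ attached to two distinct compatible sets are at distance at least $\gamma-4\delta>2\delta$. They cannot lie in the same ball, and the claim follows.

\emph{Step 4: counting.} Given $\mathbf I$, take the copy $g$ from Step~2, and choose $y_i\in\mathcal N$ within $\ell_1$-distance $\delta$ of its row $E_i$. By the last identity in \eqref{eq:block}, each of $I_1,\dots,I_q$ is compatible with $\mathbf y$. Since this holds for every list $\mathbf I$,
\[
\binom pr^{q}\le(3/\delta)^{Kp}\,\Gamma^q .
\]
Taking logarithms and dividing by $q$, we obtain
\[
r\ln\frac pr\le\frac{Kp}q\ln\frac3\delta+k\ln\frac3\varepsilon+5C_0\varepsilon\,\delta^{-2}\ln d .
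\]
By \eqref{eq:params}, the left side is at least $\delta^{-2}\ln d/3200$. We have $p/q\le2d^{-1/4}\le2\delta^2$, and $K\le300\,\delta^{-3}\ln d$ by (a). The first term on the right is therefore at most $600\,\delta\ln(3/\delta)\cdot\delta^{-2}\ln d$. By the choice of $\delta_0$ and $\varepsilon$, the first and third terms are each at most $\delta^{-2}\ln d/9600$. Hence
\[
K\ge Gk\ge\frac{\varepsilon}{2\delta}\cdot\frac{\delta^{-2}\ln d}{9600\ln(3/\varepsilon)},
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For the upper bound, put $\delta=(300\ln d/K)^{1/3}$. If $\delta\le1$, apply Theorem~\ref{thm:approx}(a). Otherwise the bound is trivial, since all entries lie in $[0,1]$.

For the lower bound, we may assume that $c\le1/4$ in Theorem~\ref{thm:approx}(b). Put $c_1=c/4$ and $\delta=\{c\ln d/(2K)\}^{1/3}$. The assumptions on $K$ give $d^{-1/8}\le\delta\le1/2$, so $\kappa_\delta(d)\ge2K>K$. Thus some $\X\in\T_d$ is at distance more than $\delta$ from every $A\odot A^\top$ with $A\in\A_{d,K}$. Take $c_2=(c/2)^{1/3}$.
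\end{proof}

\section{Supplementary Lemmata}

Both covering estimates used above are standard. The first follows by comparing volumes.

\begin{lemma}\label{lem:net}
Let $0<\eta\le1$. A subset of the unit ball of a $k$-dimensional normed space whose points are at mutual distance at least $\eta$ has at most $(3/\eta)^k$ elements. In particular, every subset of that ball contains an $\eta$-net with at most $(3/\eta)^k$ elements.
\end{lemma}

The second is the dual Sudakov inequality of \citet{pajor1986}; see also \citet[Section~3.3]{ledoux1991}. We apply it to the norm $\max_i|\langle\cdot,h_i\rangle|$ on the span of the $h_i$, whose Gaussian mean is at most $\sqrt{2\ln(2p)}$.

\begin{lemma}\label{lem:sudakov}
There is an absolute constant $C_0$ with the following property. If $h_1,\dots,h_p$ are unit vectors of a Hilbert space and $R,\delta>0$, then the set
\[
\big\{(\langle g,h_i\rangle)_{i\in[p]}:\|g\|\le R\big\}\subseteq\R^p
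\]
is covered by at most $\exp\{C_0R^2\delta^{-2}\ln(2p)\}$ balls of radius $\delta$ for $\|\cdot\|_\infty$.
\end{lemma}

\end{document}
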